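# MINIMAX ESTIMATION WITH CONSTRAINTS ON THE AVERAGED MODULI OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with deterministic design and Gaussian errors of known variance is considered on the $d$-dimensional cube. Regularity is measured by the averaged moduli of smoothness of Sendov and Popov, of a fixed order $r\ge d$ and with indices $p\ge1$. These moduli remain informative for samples of discontinuous and fractal functions. For every class defined by upper constraints on them, and every $L_\pi$-loss, $1\le\pi\le\infty$, the minimax risk is shown to be equivalent to the supremum over the class of an explicit functional of the local oscillations. No logarithmic factor is lost, and the constants do not depend on the class, the sample size or the noise level. On a regular design one estimator attains this risk for all classes and all $\pi$, and no other deterministic design improves its order. For $\pi$ in a prescribed bounded range, least squares over dyadic partitions with a constant penalty per cell attains it too. Exact rates follow for the spaces $A^s_{pq}$ with $s<d/p$ and, at unit noise level, with $s=d/p$. For $s<d/p$ the logarithm familiar from the sparse zone of the Besov scale is absent.

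*Mathematics Subject Classification:* Primary 62G08, 62C20; Secondary 41A25, 46E35, 28A80

*Key Words and Phrases:* averaged moduli of smoothness, A-spaces, deterministic design, simultaneous adaptation, K-functional, dyadic partitions, fractal graphs.

**Résumé**

On détermine, à des constantes près, le risque minimax dans $L_\pi$ de toute classe définie par des majorations des modules moyens de régularité (ordre $r\ge d$, indices $p\ge1$), en régression gaussienne de variance connue. Sur un plan d'expérience régulier, un même estimateur atteint ce risque pour toutes ces classes et pour $1\le\pi\le\infty$.

## 1. INTRODUCTION

The main body of the text states the results. Appendix A proves them, and Appendix B records their limits. Superscripts such as $^{A2}$ point to items of the appendices.

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $x_i\in\Omega=[0,1)^d$ are deterministic, not necessarily distinct, and $f$ is a bounded Borel function. The errors are i.i.d. $N(0,\sigma^2)$ with known $\sigma>0$. The upper bounds use only that $Ee^{\langle a,\epsilon\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a\in\mathbf R^n$, so they also cover correlated sub-Gaussian errors. The loss is the norm $\|\cdot\|_\pi$ of $L_\pi(\Omega)$.

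Dechevsky and Ramsay (1999) studied penalized estimation of curves with jumps or fractal graphs. They pointed out that a Besov norm with smoothness $s<d/p$ does not control the sampled values of a function. In their Appendix B12 they proposed that estimation rates for deterministic designs be expressed through the *averaged* moduli of smoothness and the associated A-spaces. They also set the aim of removing logarithmic factors from the rates (B2), and considered intersections of spaces (B11) and generalized smoothness (B12).

We give a minimax theory for all constraints on the averaged moduli at once. To each function $f$ we attach an explicit number $\Phi_\pi(f)$, and we prove two matching statements.

(a) On a regular design, one estimator has $L_\pi$-risk at most $C\Phi_\pi(f)$ for every $f$ and every $1\le\pi\le\infty$.

(b) For every $f$, every design and every estimator, the risk is at least $c\,\Phi_\pi(f)$ at some function whose averaged moduli do not exceed those of $f$.

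Thus the minimax risk of any class defined by these moduli has the order of $\sup\Phi_\pi(f)$. No scaling law is required of the class, and adaptation to the class and to the loss costs only a constant factor.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 defines $\Phi_\pi$, Sections 5 and 6 contain the statistical results, and Section 7 evaluates them on the A-spaces.

## 2. THRESHOLDING, TREES AND LOGARITHMIC FACTORS

Donoho, Johnstone, Kerkyacharian and Picard (1995) showed that one thresholding estimator is minimax within logarithmic factors for a wide range of Besov classes and losses. Delyon and Juditsky (1996) reduced these factors by level-dependent thresholds. Pointwise bandwidth selection (Lepski, Mammen and Spokoiny (1997)) gives bounds for individual functions, again with a logarithm. Schmidt-Hieber (2013) obtained exact rates for all $L_\pi$-losses simultaneously on Hölder balls, by truncating large coefficients. Our estimator also uses truncation. DeVore, Nowak, Parhi, Petrova and Siegel (2025) studied the joint dependence of the risk on $n$ and $\sigma$ for Besov balls with $s>d/p$.

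For $s\le d/p$ other observation schemes have mostly been used. In the white noise model, the upper bounds of Lepski (2015) and of del Álamo, Li and Munk (2021) for rough bounded functions contain logarithms in the sparse zone. Gloter and Hoffmann (2010) found the rate exponent for multifractal classes. Hanneke, Kontorovich and Kornowski (2023) treated an averaged Hölder condition with random design, up to logarithms.

The estimator of Section 5 is the dyadic CART of Donoho (1997), with polynomial pieces. For quadratic loss, oracle inequalities without logarithms are known (Birgé and Massart (2001), Akakpo (2012)), so the case $\pi=2$ of Theorem 2 is essentially not new. Tree thresholding at logarithmic thresholds was studied by Autin (2008). Our use of an interpolation inequality between a noise norm and a smoothness constraint follows Nemirovski (2000). His noise norm is a maximum over single cubes, whereas ours is a maximum over partitions.

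## 3. MODULI, FUNCTION CLASSES, PARTITIONS

Fix an integer $r\ge d$. "Polynomial" always means a polynomial of total degree less than $r$. Put
$$E(f;S)=\inf_P\sup_S|f-P|,\qquad \tau(f;t)_p=\big\|\,x\mapsto E\big(f;\Omega\cap(x+(-t,t)^d)\big)\big\|_p .$$
By Whitney's theorem (Brudnyi (1970)), $\tau$ is the averaged modulus of order $r$ of Sendov and Popov (1988), up to constant factors and a rescaling of $t$.

Write $g\prec f$ if $\tau(g;t)_p\le\tau(f;t)_p$ for all $0<t\le1$ and $1\le p\le\infty$. A nonempty set $\mathcal F$ of bounded Borel functions is a *$\tau$-class* if $g\prec f\in\mathcal F$ implies $g\in\mathcal F$. Any family of upper bounds on the moduli defines a $\tau$-class, and unions and intersections of $\tau$-classes are $\tau$-classes. The basic example is the unit ball of the A-space seminorm,
$$U^s_{pq}=\Big\{f:\ \big\|\big(2^{js}\tau(f;2^{-j})_p\big)_{j\ge0}\big\|_{l_q}\le1\Big\},\qquad 0<s<r,\quad p\ge1,\quad 0<q\le\infty .$$
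For $s>d/p$ this seminorm is equivalent to the Besov seminorm (Dechevski (1988)).

The dyadic cubes of level $j$ are the half-open dyadic subcubes of $\Omega$ with side $2^{-j}$. Their volume is denoted by $|A|$. A design is *regular*, with constant $\kappa$, if there is an integer $J\ge0$ such that
$$2^{Jd}\le n\le\kappa2^{Jd},\qquad \kappa^{-1}\le\frac{\sum_{x_i\in A}P(x_i)^2}{n|A|\sup_AP^2}\le\kappa \tag{2}$$
for every polynomial $P\ne0$ and every dyadic cube $A$ of level at most $J$. The grid with $r2^J$ equispaced points on each axis is regular. By repeating its points one obtains a regular design with $\kappa=\kappa(d,r)$ for every $n\ge r^d$.

Let $\mathcal D$ be the set of dyadic cubes of level at most $J$, and $\mathcal D_j$ the set of those of level $j$. A *partition* always has its cells in $\mathcal D$. Put $\|v\|_n^2=\sum_iv(x_i)^2$. Let $\Pi_Av$ be the least squares polynomial on $A$, extended by zero, and let $\Pi_{\mathcal P}=\sum_{A\in\mathcal P}\Pi_A$.

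Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,r,\kappa,\pi$.

## 4. THE RISK FUNCTIONAL

Let $o=(o_A)_{A\in\mathcal D}$ be nonnegative numbers with $o_I\le o_A$ for $I\subset A$. The main example is the family of oscillations $o_A=E(f;A)$. For integers $m\ge0$ put
$$\nu_m=\sigma2^{md/2}n^{-1/2},$$
and write $\nu_A=\nu_j$ for $A\in\mathcal D_j$. This is the order of the stochastic error of a fit on $A$. For $I\subset A$ let $\ell(A,I)$ be one plus the difference of their levels. Define
$$T=\{A\in\mathcal D:\ o_A\ge\nu_A\},\qquad \eta_A=\max_{I\in\mathcal D,\ I\subset A}\min\big\{o_I,\ \nu_I\sqrt{\ell(A,I)}\big\}. \tag{3}$$

A bump of height $\nu_I\sqrt{\ell(A,I)}$ on $I$ is at the limit of detection when its position in $A$ is unknown. So $\eta_A$ is the height of the tallest bump that the oscillations allow and that could go unnoticed in $A$.

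Put $w_A=\nu_A$ if $\pi\le2$ and $w_A=\eta_A$ if $\pi>2$. For $\pi<\infty$ define
$$\Phi_\pi(o)=\Big(\nu_0^\pi+\sum_{A\in\mathcal D_J}|A|\,o_A^\pi+\frac{\sigma^2}{n}\sum_{A\in T}w_A^{\pi-2}\Big)^{1/\pi}, \tag{4}$$
and let $\Phi_\infty(o)=\nu_0+\max_{\mathcal D_J}o_A+\eta_\Omega$. The three terms are the parametric error, the sampling error and the nonparametric stochastic error. We write $\Phi_\pi(f)$ when $o_A=E(f;A)$.

The noise will be measured by the seminorm
$$\|v\|_*=\max_{\mathcal P}\frac{\|\Pi_{\mathcal P}v\|_n}{\sigma\sqrt{\#\mathcal P}},$$
where $\mathcal P$ ranges over the partitions of $\Omega$. All moments of $\|\epsilon\|_*$ are bounded independently of $n$.$^{A1}$

**Theorem 1.** *(Interpolation inequality.) Let the design be regular and $1\le\pi\le\infty$. If $E(u;A)\le o_A$ for all $A\in\mathcal D$ and $\|u\|_*\le1$, then $\|u\|_\pi\lesssim\Phi_\pi(o)$.*

## 5. THE PENALIZED ESTIMATOR

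Let $\hat f_\lambda=\Pi_{\hat{\mathcal P}}y$, where $\hat{\mathcal P}$ minimizes
$$\|y-\Pi_{\mathcal P}y\|_n^2+\lambda\sigma^2\,\#\mathcal P . \tag{5}$$
The minimum in (5) is a squared K-functional, with $(\#\mathcal P)^{1/2}$ in the role of the penalizing quasi-norm. It is computed by one pass up the dyadic tree.

**Theorem 2.** *(Risk of the penalized estimator.) Let the design be regular. There is $\lambda_0=\lambda_0(d,r,\kappa)\ge1$ such that, for $1\le\pi<\infty$, $\lambda\ge\lambda_0\pi$ and every $f$,*
$$E\|\hat f_\lambda-f\|_\pi^\pi\le C(d,r,\kappa,\pi,\lambda)\,\Phi_\pi(f)^\pi .$$

**Remark 1.** Let $\rho_f(x)=\min\{o_A+\nu_A:\ x\in A\in\mathcal D\}$ be the error bound of an oracle who chooses the best cube separately at each point. On every $A\in T$ we have $\rho_f\ge\nu_A$. Summing a geometric series gives $\Phi_\pi(f)\lesssim\|\rho_f\|_\pi$ for $\pi\le2$. In this range the pointwise oracle is therefore matched without a logarithm.

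## 6. MINIMAX THEORY

### 6.1. One estimator for all losses

The penalty in Theorem 2 grows with $\pi$. We now remove this dependence and include $\pi=\infty$. For $\nu_0\le h\le H\le\infty$ put
$$W(h,H)=\#\{A\in T:\ \eta_A\ge h,\ \nu_A\le H\}.$$
We write $W_g$ when $o_A=E(g;A)$.

Let $\lambda=2\lambda_0$. Let $\mathcal C$ be the set of functions $g$ which are polynomial on each cube of $\mathcal D_J$ and satisfy $\|y-g\|_*\le\sqrt\lambda$. It contains $\Pi_{\mathcal D_J}y$. To a sequence $g_0,g_1,\dots$ in $\mathcal C$ which is eventually equal to some $g_\infty$, associate
$$G=g_\infty+\sum_{m\ge0}\,[g_m-g_{m+1}]_{C_*\nu_m}. \tag{6}$$
Here $[\cdot]_b$ is pointwise truncation to $[-b,b]$, and $C_*=C_*(d,r,\kappa)$ is specified in the proof. We use two sequences.

(i) For each $m$, let $g_m$ minimize $W_g(\nu_m,\nu_m)$ over $\mathcal C$. Call the result $G'$.

(ii) Put $\omega_m=\min_{g\in\mathcal C}W_g(\nu_m,\infty)$. Start with a minimizer $g_0$. Keep $g_m=g_{m-1}$ if $W_{g_{m-1}}(\nu_m,\infty)\le2\omega_m$, and otherwise take a minimizer. Call the result $G''$.

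All counts vanish when $\nu_m>\nu_J\sqrt{J+1}$, so both sequences can be taken eventually constant. The conditions are semialgebraic, so the choices can be made Borel measurable. Define $\tilde f$ as the pointwise median of $\hat f_\lambda$, $G'$ and $G''$.

**Theorem 3.** *(Simultaneous upper bound.) On a regular design, $E\|\tilde f-f\|_\pi\lesssim\Phi_\pi(f)$ for every $f$ and every $1\le\pi\le\infty$.*

### 6.2. Optimality

**Theorem 4.** *(Lower bound for every function and every design.) Let the errors be i.i.d. Gaussian, $r\ge d$, $n\le\kappa2^{Jd}$ and $1\le\pi\le\infty$. For every $f$, every deterministic design of $n$ points, regular or not, and every estimator $\hat g$,*
$$\sup_{g\prec f}E_g\|\hat g-g\|_\pi\gtrsim\Phi_\pi(f).$$

Let $R_\pi(\mathcal F)$ be the infimum of $\sup_{f\in\mathcal F}E\|\hat g-f\|_\pi$ over all estimators and all deterministic designs of $n$ points. Theorems 2–4 immediately give our main result.

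**Theorem 5.** *(Minimax risk of an arbitrary $\tau$-class.) Let the errors be i.i.d. Gaussian, let $r\ge d$, and let $\tilde f$ be computed on a regular design. For every $\tau$-class $\mathcal F$ and every $1\le\pi\le\infty$,*
$$R_\pi(\mathcal F)\ \asymp\ \sup_{f\in\mathcal F}\Phi_\pi(f)\ \asymp\ \sup_{f\in\mathcal F}E\|\tilde f-f\|_\pi ,$$
*with constants independent of $\mathcal F$, $n$ and $\sigma$. For $\pi\le\lambda/\lambda_0$ the same holds for $\hat f_\lambda$, with constants depending also on $\lambda$.*

**Remark 2.** Multiplying $f$ by a constant changes $\Phi_\pi(f)$ by a bounded factor.$^{A2}$ Hence Theorem 5 extends to any class lying between two multiples of a $\tau$-class. This includes the Besov balls with $d/p<s<r$, $p\ge1$, and their finite intersections. Since $\Phi_\pi$ increases with $o$, the same estimator is also optimal for $\tau$-classes of any order between $d$ and $r$.

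## 7. EXAMPLES

**Theorem 6.** *(Rates in A-spaces.) Let the errors be i.i.d. Gaussian, $1\le p<\infty$, $0<q\le\infty$, $0<s<r$ and $n\ge\max(2,r^d)$. Put $\pi^*=p(1+2s/d)$ and $R=R_\pi(U^s_{pq})$. The constants below depend only on $d,r,s,p,q,\pi$.*

*(i) If $s<d/p$ and $\sigma^2\le n$, then*
$$R\asymp n^{-\frac sd\min(1,\frac p\pi)}+\begin{cases}(\sigma^2/n)^{\frac{s}{2s+d}},&\pi<\pi^*,\\[2pt] (\sigma^2/n)^{\frac{s}{2s+d}}\,\big(\ln(en/\sigma^2)\big)^{(1-p/q)_+/\pi},&\pi=\pi^*,\\[2pt] (\sigma^2/n)^{\frac{sp}{d\pi}},&\pi>\pi^*.\end{cases}$$

*(ii) If $s=d/p$ and $\sigma=1$, then $R\asymp n^{-1/(p+2)}$ for $\pi<p+2$, and*
$$R^\pi\asymp n^{-1}(\ln n)^{(1-p/q)_+-(\pi-p-2)/q},\qquad p+2\le\pi<\infty .$$

**Remark 3.** For Besov balls with $s>d/p$, the rate in the sparse zone $\pi>\pi^*$ is a power of $(\ln n)/n$. In (i) it is a power of $1/n$. The reason is that the number of cubes on which the oscillation may be large grows geometrically with the level. Describing their positions then takes a bounded number of bits per cube.

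**Example.** *Fractal graphs.* Let $d=r=1$, $\sigma=1$ and $1<D<2$. Up to constants, a continuous function belongs to $U^{2-D}_{1\infty}$ when its graph can be covered by $O(t^{-D})$ squares of side $t$, for every $t$. By (i), the square of the minimax $L_2$-risk over $U^{2-D}_{1\infty}$ has the order
$$n^{-\frac{4-2D}{5-2D}}\ \ (D<3/2),\qquad n^{-1/2}\ln n\ \ (D=3/2),\qquad n^{-(2-D)}\ \ (D>3/2).$$
The estimator (5) attains these rates without knowing $D$.

## APPENDIX A: PROOFS AND DETAILS

**A0.** The parent of a cube $I$ is denoted by $\hat I$. We use throughout that $|A|\nu_A^2=\nu_0^2=\sigma^2/n$. By (3), $\eta_I\le\eta_A\le o_A$ for $I\subset A$, and $A\in T$ if and only if $\eta_A\ge\nu_A$. The ancestors of a member of $T$ belong to $T$.

**A1.** *Projections and noise.* By (2), with $C_0=1+\kappa$,
$$\sup_I|\Pi_Iv|\le\sqrt\kappa\,\nu_I\|\Pi_Iv\|_n/\sigma,\qquad \sup_I|v-\Pi_Iv|\le C_0E(v;I). \tag{A1}$$
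The product $\Pi_{\mathcal P}\Pi_{\mathcal Q}$ is the projection for the finest common coarsening of $\mathcal P$ and $\mathcal Q$. Hence $\|\Pi_{\mathcal Q}v\|_*\le\|v\|_*$.

Let $\Pi$ be an orthogonal projection and $\gamma$ an independent standard Gaussian vector. Then
$$Ee^{\|\Pi\epsilon\|_n^2/4\sigma^2}=Ee^{\langle\Pi\gamma,\epsilon\rangle/\sqrt2\sigma}\le Ee^{|\Pi\gamma|^2/4}=2^{\operatorname{rank}\Pi/2}.$$
A cube has at most $4^N$ partitions with $N$ cells, because the corresponding tree has fewer than $2N$ nodes. A union bound gives, for every $A\in\mathcal D$, $k\ge1$ and $z\ge z_0(d,r)$,
$$P\big\{\text{some partition }\mathcal Q\text{ of }A\text{ has }\#\mathcal Q\ge k,\ \|\Pi_{\mathcal Q}\epsilon\|_n^2\ge z\sigma^2\#\mathcal Q\big\}\le e^{-zk/8}. \tag{A2}$$
The case $A=\Omega$, $k=1$ bounds the moments of $\|\epsilon\|_*$.

**A2.** *Stability of $\Phi_\pi$.* The functional increases with $o$. For constants $K\ge1$ and $X\ge0$,
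$$\Phi_\pi(Ko+X)\le C_K\big(\Phi_\pi(o)+X\big). \tag{A3}$$
This follows from three observations.

First, for the maximum of two families, $\eta_A$ is the larger of the two values. So each term of (4), and each cube counted by $W$, comes from one of the two families.

Second, suppose $A\ne\Omega$ belongs to $T$ for the family $2^{d/2}o$. Then $\hat A$ belongs to $T$ for $o$, and the term of $A$ is at most a constant times that of $\hat A$. The term of $\Omega$ is at most a constant times its old term or $\nu_0^\pi$. Hence $\Phi_\pi(2^{d/2}o)\lesssim\Phi_\pi(o)$.

Third, for the constant family $X$ we have $T=\{A:\nu_A\le X\}$ and $\eta_A\le X$. A geometric sum gives $\Phi_\pi(X)\lesssim\nu_0+X$.

**Lemma 1.** *Under the assumptions of Theorem 1, put $\Delta=\sum_{A\in\mathcal D_J}o_A1_A$. For $\nu_0\le h\le H\le\infty$, with $C=C(d,\kappa)$,*
$$\int\min\{(|u|-Ch-C\Delta)_+,\,H\}^2\le C\nu_0^2\,W(h,H).$$

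**Proof of Lemma 1.** Split every cube $A$ of level less than $J$ with $o_A\ge\max(h,\nu_A)$ and $\nu_A\le H$. These conditions pass to ancestors, so they define a partition $\mathcal P$. For $I\in\mathcal P$ put $b_I=\sup_I|\Pi_Iu|$. By (A1), $|u|\le b_I+C_0o_I$ on $I$.

Call $I\in\mathcal P$ *rough* if its level is less than $J$ and $o_I\ge h$. On the other cells $o_I\le\max(h,\Delta)$. A rough cell was not split, so $h\le\min(o_I,H)<\nu_I$. In particular $I\ne\Omega$. Its parent was split and has $\eta_{\hat I}\ge\min(o_I,\nu_I)\ge h$, so it is counted by $W=W(h,H)$. There are therefore at most $2^dW$ rough cells.

Put $B^2=2\kappa4^d$ and $\mathcal I=\{I\in\mathcal P:b_I>Bh\}$. If $C\ge B+C_0$, the integrand on $I$ is at most
$$\big(b_I1_{\{I\in\mathcal I\}}+C_0\nu_I1_{\{I\text{ rough}\}}\big)^2 .$$
Since $|I|\nu_I^2=\nu_0^2$, it remains to show that $S=\sum_{\mathcal I}b_I^2/\nu_I^2\lesssim W$.

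Assume $\mathcal I\ne\emptyset$. By (A1), $\Omega\notin\mathcal I$. Let $\mathcal A$ be the set of strict ancestors of members of $\mathcal I$. Splitting exactly these cubes gives a partition which contains $\mathcal I$ and has at most $2^d\#\mathcal A$ cells. So (A1) and $\|u\|_*\le1$ give $S\le\kappa2^d\#\mathcal A$.

A cube $A\in\mathcal A$ is counted by $W$ unless $\eta_A<h$. In that case let $I\in\mathcal I$ lie in $A$. Since $o_{\hat I}\ge h$, definition (3) gives $\ell(A,\hat I)<h^2/\nu_{\hat I}^2$. Thus $I$ has fewer than $2^dh^2/\nu_I^2\le2^dB^{-2}b_I^2/\nu_I^2$ uncounted ancestors. Hence
$$S\le\kappa2^d\big(W+2^dB^{-2}S\big)=\kappa2^dW+S/2 .\qquad\square$$

**Lemma 2.** *Let $v\ge0$. Then $\|v\|_\pi\lesssim\Phi_\pi(o)$ in each of the following cases:*

*(a) $\pi\ne2$, and $|\{v>C\nu_m\}|\lesssim\sum_{l\ge m}2^{-ld}W(\nu_l,\nu_l)$ for all $m\ge0$;*

*(b) $\pi\ge2$, and $\|(v-C\nu_m)_+\|_2^2\lesssim\nu_0^2W(\nu_m,\infty)$ for all $m\ge0$.*

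**Proof of Lemma 2.** The counts vanish for $\nu_m>\eta_\Omega$, which settles $\pi=\infty$. For $\pi=2$ take $m=0$ in (b). In the remaining cases use
$$\int v^\pi\lesssim\nu_0^\pi+\sum_m\nu_m^\pi\,|\{v>(C+1)\nu_m\}| .$$
In case (a) the sum is at most a constant times
$$\nu_0^2\sum_{A\in T}\ \sum_{l:\ \nu_A\le\nu_l\le\eta_A}\nu_l^{\pi-2}.$$
In case (b), Chebyshev's inequality gives the same bound without the restriction $\nu_A\le\nu_l$. In both cases the inner sum is geometric and is $\lesssim w_A^{\pi-2}$. $\square$

**Proof of Theorem 1.** Put $v=(|u|-C\Delta)_+$. Lemma 1 with $h=H=\nu_m$ gives the bound required in (a), and with $h=\nu_m$, $H=\infty$ the bound required in (b). Finally $\|\Delta\|_\pi\le\Phi_\pi(o)$. $\square$

**Proof of Theorem 2.** Given $\mathcal P$, let $\mathcal R$ be the common refinement of $\mathcal P$ and $\hat{\mathcal P}$. Optimality in (5) gives
$$\|\Pi_{\mathcal P}(y-\hat f_\lambda)\|_n^2\le\|\Pi_{\mathcal R}y\|_n^2-\|\Pi_{\hat{\mathcal P}}y\|_n^2\le\lambda\sigma^2\#\mathcal P .$$
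Hence, for every data vector,
$$\|y-\hat f_\lambda\|_*\le\sqrt\lambda . \tag{A4}$$

*The bias.* Let $u=f-\Pi_{\hat{\mathcal P}}f$ and $o_A=E(f;A)$. If $A$ lies in a cell of $\hat{\mathcal P}$, then $E(u;A)=o_A$. Otherwise $A$ is a union of cells, and $|u|\le C_0o_A$ on $A$. By (A4), $\|u\|_*\le\sqrt\lambda+2\|\epsilon\|_*$. Theorem 1, applied to a multiple of $u$, gives
$$\|u\|_\pi\lesssim(C_0+\sqrt\lambda+2\|\epsilon\|_*)\,\Phi_\pi(f).$$

*The stochastic term.* The variables $\chi_I=\|\Pi_I\epsilon\|_n/\sigma$ have bounded moments of each order, and by (A1)
$$\|\Pi_{\hat{\mathcal P}}\epsilon\|_\pi^\pi\lesssim\sum_{I\in\hat{\mathcal P}}|I|\nu_I^\pi\chi_I^\pi .$$
The cells belonging to $T$ contribute $\lesssim\sum_T|A|\nu_A^\pi\le\Phi_\pi(f)^\pi$ in expectation.

Every other cell lies in a maximal cube $I_0\notin T$. Suppose that some cell lies $k\ge1$ levels below $I_0$. Then $\hat{\mathcal P}$ induces a partition $\mathcal Q$ of $I_0$ with $\#\mathcal Q>k$, and optimality gives
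$$\|(\Pi_{\mathcal Q}-\Pi_{I_0})y\|_n^2\ge\lambda\sigma^2(\#\mathcal Q-1).$$
Since $o_{I_0}<\nu_{I_0}$, the same expression with $f$ in place of $y$ is at most $\kappa\sigma^2$. For $\lambda\ge12\kappa$ it follows that $\|\Pi_{\mathcal Q}\epsilon\|_n^2\ge\lambda\sigma^2\#\mathcal Q/4$. By (A2), this has probability at most $e^{-\lambda k/32}$.

By the Cauchy–Schwarz inequality, the expected contribution of the cells in $I_0$ is
$$\lesssim|I_0|\nu_{I_0}^\pi\sum_{k\ge0}2^{kd\pi/2}e^{-\lambda k/64}\lesssim|I_0|\nu_{I_0}^\pi ,$$
provided $\lambda\ge\lambda_0\pi$ with $\lambda_0$ large. Each $I_0$ is $\Omega$ or a child of a member of $T$. So these terms add up to $\lesssim\Phi_\pi(f)^\pi$. $\square$

**Proof of Theorem 3.** For $g,g'\in\mathcal C$, apply Lemma 1 to $(g-g')/(2\sqrt\lambda)$ and to the maximum of the two oscillation families. Here $\Delta=0$. By the first observation in A2, for some $C_1=C_1(d,r,\kappa)$,
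$$\int\min\{(|g-g'|-C_1h)_+,H\}^2\lesssim\nu_0^2\big(W_g(h,H)+W_{g'}(h,H)\big). \tag{A5}$$
Take $C_*=2^{1+d/2}(C_1+1)$ and put $e_l=(|g_l-g_{l+1}|-C_*\nu_l)_+$. Subtracting $g_m=g_\infty+\sum_{l\ge m}(g_l-g_{l+1})$ from (6) gives
$$|G-g_m|\le C\nu_m+\sum_{l\ge m}e_l . \tag{A6}$$
Fix any $g\in\mathcal C$.

*Sequence (i).* By (A5) and minimality, the set $B_l=\{|g_l-g|>(C_1+1)\nu_l\}$ has measure $\lesssim2^{-ld}W_g(\nu_l,\nu_l)$. Outside $\bigcup_{l\ge m}B_l$ all $e_l$ with $l\ge m$ vanish, so $|G'-g|\lesssim\nu_m$ there. Lemma 2(a) gives $\|G'-g\|_\pi\lesssim\Phi_\pi(g)$ for $\pi\ne2$.

*Sequence (ii).* The numbers $\omega_m$ are nonincreasing, and $W_{g_m}(\nu_m,\infty)\le2\omega_m$ always holds. So (A5), with $h=\nu_{l+1}$, gives $\|e_l\|_2\lesssim\nu_0\sqrt{\omega_l}$. Moreover $e_l=0$ unless the sequence changes at $l+1$. If minimizers are taken at consecutive times $m'<m''$, then
$$2\omega_{m''}<W_{g_{m'}}(\nu_{m''},\infty)\le\omega_{m'} .$$
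Hence $\sum_{l\ge m}\|e_l\|_2\lesssim\nu_0\sqrt{\omega_m}$. Combining this with (A6), and with (A5) for $g_m$ and $g$, gives
$$\|(|G''-g|-C\nu_m)_+\|_2^2\lesssim\nu_0^2W_g(\nu_m,\infty).$$
Lemma 2(b) gives $\|G''-g\|_\pi\lesssim\Phi_\pi(g)$ for $\pi\ge2$.

*Choice of $g$.* Let $\xi$ be the result of applying (5) to $\epsilon$ in place of $y$. Put $g=\Pi_{\mathcal D_J}f+\xi$ and $X=\sup|\xi|$. By (A4), $g\in\mathcal C$. By (A1), $E(g;A)\le CE(f;A)+X$ and $\|g-f\|_\pi\lesssim\Phi_\pi(f)+X$. So (A3) gives $\Phi_\pi(g)\lesssim\Phi_\pi(f)+X$.

Let $K$ be the largest level in the partition defining $\xi$. The proof of Theorem 2 with $f=0$ gives $P(K\ge k)\le e^{-\lambda k/32}$. A cube of level at most $K$ belongs to a partition with at most $2^dK+1$ cells. So (A1) yields
$$X\lesssim\nu_02^{Kd/2}\sqrt{K+1}\,\|\epsilon\|_* ,$$
and $EX\lesssim\nu_0\le\Phi_\pi(f)$.

The required bound thus holds for $G'$ when $\pi\ne2$, for $G''$ when $\pi\ge2$, and for $\hat f_\lambda$ when $\pi\le2$. For each $\pi$ it holds for two of the three estimators. The median lies between any two of them, so the bound holds for $\tilde f$. $\square$

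**A3.** *Chains and shifts.* A *chain* $\Gamma$ is the set of dyadic cubes lying between a top cube $A_\Gamma$ and a bottom cube $I_\Gamma\subset A_\Gamma$. The level of $I_\Gamma$ is $j_\Gamma$. Chains are *disjoint* if they have no cube in common.

A *shift* $\theta$ adds a fixed finite string to the binary digits of the coordinates, digit by digit modulo 2. It permutes the cubes of each level and preserves inclusion. For a uniformly random string of sufficient length, $\theta Q$ is uniform among the cubes of the level of $Q$.

Fix a smooth function $0\le\varphi\le1$, supported in the interior of $\Omega$ and equal to 1 on $[1/4,3/4]^d$. Let $\varphi_Q$ be its rescaled copy on $Q$. The corresponding middle cube is the *core* of $Q$.

**Lemma 3.** *Let $o_A=E(f;A)$, let $\theta$ be a shift, and take a family of disjoint chains with heights $0<h_\Gamma\le Ko_{I_\Gamma}$. For each $\Gamma$ let $Q_\Gamma\subset\theta A_\Gamma$ be a cube of level $j_\Gamma$. Let $\varphi_\Gamma$ be smooth and supported in $Q_\Gamma$, with $|\varphi_\Gamma|\le1$ and $|D^r\varphi_\Gamma|\le K2^{rj_\Gamma}$. Assume that, for $\Gamma\ne\Gamma'$,*
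$$I_\Gamma\subset I_{\Gamma'}\ \text{ or }\ Q_\Gamma\subset Q_{\Gamma'}\quad\Longrightarrow\quad h_\Gamma\ge\sqrt2\,h_{\Gamma'} . \tag{A7}$$
*Then $c\sum_\Gamma h_\Gamma\varphi_\Gamma\prec f$ for some $c=c(d,r,K)>0$.*

**Proof of Lemma 3.** The constants in this proof do not depend on $p$. Given $t$, choose $l$ with $2^{1-l}\le t<2^{2-l}$. For a cube $Q$ of level $l$ put $e_Q=E(f;3Q\cap\Omega)$, where $3Q$ is the concentric triple. Let $e=\sum e_Q1_Q$. Then $\|e\|_p\le\tau(f;t)_p$. Each neighbourhood $x+(-t,t)^d$ meets at most $9^d$ cubes of level $l$.

Write $\sum h_\Gamma\varphi_\Gamma=F_1+F_2$, where $F_1$ collects the chains with $j_\Gamma\ge l$.

*The fine part.* By (A7), the heights of the bumps covering a given point increase geometrically. So $\sup_Q|F_1|\le4h_\Gamma$, where $\Gamma$ is a chain of greatest height with $Q_\Gamma\subset Q$. If $A_\Gamma$ has level at least $l$, put $Q'=\theta^{-1}Q$. Otherwise let $Q'$ be the cube of level $l$ in $\Gamma$. In both cases $I_\Gamma\subset Q'$, so $h_\Gamma\le Ke_{Q'}$. The map $Q\mapsto Q'$ is injective in each case, in the second because the chains are disjoint. Hence $\tau(F_1;t)_p\lesssim\|e\|_p$.

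*A discrete Sobolev inequality.* For a cube $I$ of level $j<l$,
$$E(f;I)\lesssim2^{(l-j)r}|I|^{-1}\int_Ie . \tag{A8}$$
To prove this, take best approximating polynomials $P_Q$ on $3Q\cap\Omega$, for $Q\subset I$. Take a smooth partition of unity $(\psi_Q)$ on $I$ with $\psi_Q$ supported in $2Q$ and $|D^k\psi_Q|\lesssim2^{lk}$ for $k\le r$. Put $F=\sum\psi_QP_Q$.

For a neighbour $Q'$ of $Q$ we have $|P_Q-P_{Q'}|\le e_Q+e_{Q'}$ on $Q$. Markov's inequality for polynomials then gives $\int_I|D^rF|\lesssim2^{lr}\int_Ie$. Since $r\ge d$, Sobolev's inequality (Brenner and Scott (2008), Chapter 4) gives
$$E(F;I)\lesssim2^{-jr}|I|^{-1}\int_I|D^rF| .$$
Finally $\sup_I|f-F|\le\sum_{Q\subset I}e_Q=2^{(l-j)d}|I|^{-1}\int_Ie$. This proves (A8).

*The coarse part.* By (A7), $|D^rF_2|\lesssim\max_\Gamma h_\Gamma2^{rj_\Gamma}1_{Q_\Gamma}$, the maximum being over $j_\Gamma<l$. This majorant is constant on cubes of level $l$. Taylor's formula gives
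$$\tau(F_2;t)_p\lesssim\|(a_\Gamma)\|_{l_p},\qquad a_\Gamma=h_\Gamma2^{(j_\Gamma-l)r}|I_\Gamma|^{1/p}.$$
If $I_\Gamma\subsetneq I_{\Gamma'}$, then $a_\Gamma\ge\sqrt2\,a_{\Gamma'}$, because $r\ge d/p$. So the norm changes by a bounded factor if we keep only the chains whose bottoms are minimal under inclusion. Those bottoms are disjoint. By (A8) and Hölder's inequality, $a_\Gamma\lesssim\|e1_{I_\Gamma}\|_p$. Hence $\tau(F_2;t)_p\lesssim\|e\|_p$. $\square$

Say that a chain has *type* $(j,i)$, for integers $j,i\ge0$, if $j_\Gamma=j$ and it consists of $2^{di}$ cubes. Give it the height $h_\Gamma=\nu_{j+i}$. Its top contains $M_i=2^{d(2^{di}-1)}$ cubes of level $j$. We have
$$M_0=1,\qquad M_{i+1}\ge2M_i,\qquad \sum_{i\ge1}(i+1)/M_i<2 .$$
Disjoint chains of the same type have disjoint tops.

**Lemma 4.** *For $1\le\pi<\infty$ there is a family of disjoint chains, each having a type, such that $h_\Gamma\lesssim o_{I_\Gamma}$, such that $I_\Gamma\subsetneq I_{\Gamma'}$ implies $h_\Gamma>h_{\Gamma'}$, and such that*
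$$\sum_\Gamma|I_\Gamma|h_\Gamma^\pi\gtrsim\nu_0^2\sum_{A\in T}w_A^{\pi-2}.$$

**Proof of Lemma 4.** For $\pi\le2$ take the one-cube chains $\{A\}$, $A\in T$. Let $\pi>2$.

Cover $T$ by chains as follows. Take a maximal cube $A\in T$ not yet covered. Among the cubes $I\subset A$ with $o_I\ge\eta_A$ and $\nu_I^2\ell(A,I)\ge\eta_A^2$, choose one of smallest level, and add the chain from $A$ to $I$. The covered set remains closed under taking ancestors, so the chains are disjoint.

With $\ell=\ell(A,I)$ we have
$$\eta_A^2\le\nu_I^2\ell\le2^{d+1}\eta_A^2 .$$
The upper bound follows from $\eta_A\ge\nu_A$ if $I=A$, and from $\nu_{\hat I}^2(\ell-1)<\eta_A^2$ otherwise. The cubes of this chain contribute at most $\nu_0^2\ell\eta_A^{\pi-2}\le|I|(\nu_I^2\ell)^{\pi/2}$ to the right side of the claimed inequality. Now keep only its lowest $2^{di}$ cubes, where $2^{di}\le\ell<2^{d(i+1)}$. The resulting chain has $h_\Gamma\asymp\nu_I\sqrt\ell\lesssim o_I$.

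Finally discard $\Gamma$ if $I_\Gamma\subsetneq I_{\Gamma'}$ and $h_\Gamma\le h_{\Gamma'}$ for some $\Gamma'$. By transitivity, $\Gamma'$ can be chosen among the retained chains. Disjointness forces $A_\Gamma\subset I_{\Gamma'}$. So the discarded bottoms of type $(j,i)$ under $\Gamma'$ have total volume at most $|I_{\Gamma'}|/M_i$. Summing over $i$, and over the heights $\nu_m\le h_{\Gamma'}$, shows that their total contribution is $\lesssim|I_{\Gamma'}|h_{\Gamma'}^\pi$. $\square$

**Proof of Theorem 4.** We treat the three terms of $\Phi_\pi(f)$ separately. Call a cube $Q$ *light* if it contains at most $2n|Q|$ design points. More than half of the cubes of each level are light.

*Step 1: the first two terms.* The constant functions $0$ and $\nu_0$ are $\prec f$, and their Kullback–Leibler divergence is $1/2$. This gives the term $\nu_0$.

Choose $j_0$ with $2^{j_0d}\ge2\kappa$, and in each $A\in\mathcal D_J$ fix a subcube $A'$ of level $J+j_0$. Under a random shift, $\theta A'$ contains no design point with probability at least $1/2$. So for some $\theta$ the empty cubes account for at least half of $\sum_{\mathcal D_J}|A|o_A^\pi$, or for the maximum if $\pi=\infty$. Let $g=c\sum o_A\varphi_{\theta A'}$, summed over these cubes. By Lemma 3, with one-cube chains, $\pm g\prec f$. The two functions give the same observations, which yields the second term.

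*Step 2: the third term for $\pi=\infty$.* Let $\eta_\Omega$ be attained at a cube $I$ of level $j$. Consider the function $0$ and the functions $c\,\eta_\Omega\varphi_Q$, for light $Q$ of level $j$. They are $\prec f$ by Lemma 3, applied to the chain from $\Omega$ to $I$. Their mutual distances are $c\,\eta_\Omega$, and their divergences from $0$ are at most $c^2(1+j)$. For small $c$ the bound follows from Fano's lemma, or from the two-point bound when $j=0$ (Tsybakov (2009), Chapter 2).

*Step 3: a prior for $\pi<\infty$.* Take the family of Lemma 4 and put $S^\pi=\sum|I_\Gamma|h_\Gamma^\pi$. The *positions* of a chain of type $(j,i)$ are the $M_i$ cubes of level $j$ in $\theta A_\Gamma$. Let $s_\Gamma$ be the fraction of them that are light. Averaging over shifts, fix $\theta$ such that
$$\sum_\Gamma s_\Gamma|I_\Gamma|h_\Gamma^\pi\ge S^\pi/2 .$$

Independently for each chain, declare it *present* with probability $1/4$, and give it a uniform position $Q_\Gamma$ and a uniform sign. Erase a present chain $\Gamma$ if $Q_\Gamma\subset Q_{\Gamma'}$ and $h_\Gamma\le h_{\Gamma'}$ for another present chain $\Gamma'$. Put
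$$g=c_0\sum\pm h_\Gamma\varphi_{Q_\Gamma},$$
summed over the present chains that are not erased. These satisfy (A7). We choose $c_0$ so small that $g\prec f$ and $50c_0^2\le\ln2$. Then also $\|g\|_\pi\le4c_0S\le S$.

*Step 4: the error at one point.* Fix a chain $\Gamma$ of type $(j,i)$ and height $h$, a light position $Q$, and a point $x$ in the core of $Q$. We show that, under the joint law of $g$ and $y$,
$$P\{|\hat g(x)-g(x)|\ge c_0h/2\}\ge\frac1{32M_i}. \tag{A9}$$

Another chain able to erase $\Gamma$ at $Q$ has a type $(j',i')$ with $j'\le j$ and $j'+i'\ge j+i$. Its shifted top contains $Q$, so there is at most one such chain of each type, and $i'>i$. For each $i'$ there are at most $i'+1$ possible values of $j'$. The probability that some other chain would erase $\Gamma$ at $Q$ is thus at most $\frac14\sum_{i'\ge1}(i'+1)/M_{i'}<\frac12$. Condition on the variables of all other chains, and suppose that this does not happen.

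Let $g_0$ be the function obtained when $\Gamma$ is absent, and $g_\pm$ those obtained when it is present at $Q$. Their conditional probabilities are $3/4$ and $1/(8M_i)$. Adding $\Gamma$ erases only bumps inside $Q$ of height at most $h$. Therefore $|g_\pm-g_0|\le5c_0h\,1_Q$. Since $g_+(x)-g_-(x)=2c_0h$, one of the two functions, say $g_1$, satisfies $|g_1(x)-g_0(x)|\ge c_0h$.

As $Q$ is light, $\|g_1-g_0\|_n^2/\sigma^2\le50c_0^22^{di}$. The corresponding laws $P_0,P_1$ of $y$ satisfy
$$E_0(dP_1/dP_0)^2=e^{\|g_1-g_0\|_n^2/\sigma^2}\le2^{2^{di}}\le2M_i .$$
Let $\mathcal E=\{|\hat g(x)-g_1(x)|<c_0h/2\}$. If $P_1(\mathcal E)\le1/2$, the event in (A9) has conditional probability at least $1/(16M_i)$. Otherwise the Cauchy–Schwarz inequality gives $P_0(\mathcal E)\ge1/(8M_i)$. On $\mathcal E$ we have $|\hat g(x)-g_0(x)|\ge c_0h/2$, so the same bound holds. This proves (A9).

*Step 5: summation.* Fix $x$ and $m$. The chains of height $\nu_m$ to which (A9) applies at $x$ have different indices $i$. So the sum of their values $1/M_i$ is at most twice the largest one. The cores of the light positions of $\Gamma$ have total volume $2^{-d}s_\Gamma M_i|I_\Gamma|$. Integrating over $x$ gives
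$$E\,\big|\{|\hat g-g|\ge c_0\nu_m/2\}\big|\gtrsim\sum_{\Gamma:\ h_\Gamma=\nu_m}s_\Gamma|I_\Gamma| .$$
Multiplying by $\nu_m^\pi$ and summing over $m$, we obtain $E\|\hat g-g\|_\pi^\pi\gtrsim S^\pi$ for every estimator.

Replacing $\hat g$ by $0$ when $\|\hat g\|_\pi>2S$ does not increase the loss, and makes it at most $3S$. Hence $E\|\hat g-g\|_\pi\gtrsim S^\pi/(3S)^{\pi-1}\gtrsim S$. Lemma 4 completes the proof. $\square$

**Proof of Theorem 6.** By Theorem 5 it suffices to evaluate $\sup\Phi_\pi$ over the ball. By (A3), test functions need only have bounded seminorm. Let $m^*$ be a level with $\nu_{m^*}\asymp2^{-m^*s}$, so that $\nu_{m^*}\asymp\nu_0^{2s/(2s+d)}$.

*Upper bounds.* Put $a_j=2^{js}(\sum_{\mathcal D_j}|A|o_A^p)^{1/p}$ for $j\le J$, and $a_j=0$ for $j>J$. Then $\|(a_j)\|_{l_q}\le1$ and $o_A\le1$. This settles $\pi=\infty$ in (i), and shows that the sampling error is $\lesssim n^{-(s/d)\min(1,p/\pi)}$.

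Assign to $A\in T$ the index $m$ with $\nu_m\le w_A<\nu_{m+1}$. Then $A$ has level at most $m$, and $o_A\ge\nu_m$. So the third term in (4) is at most a constant times
$$\sum_{m:\ \nu_m\le1}\nu_m^\pi2^{-md}\sum_{j\le m}\min\big\{2^{jd},\ a_j^p\nu_m^{-p}2^{j(d-sp)}\big\}. \tag{A10}$$

Let $sp<d$, and put $b_m=\sum_{j\le m}a_j^p2^{-(m-j)(d-sp)}\lesssim1$. The $m$-th term of (A10) is
$$\lesssim\min\big\{\nu_m^\pi,\ b_m\nu_0^{2sp/d}\nu_m^{\pi-\pi^*}\big\}.$$
For $\pi<\pi^*$ the sum is $\lesssim\nu_{m^*}^\pi$. For $\pi>\pi^*$ it is $\lesssim\nu_0^{2sp/d}$. For $\pi=\pi^*$ use $\sum b_m\lesssim(\ln(e/\nu_0))^{(1-p/q)_+}$, which follows from Hölder's inequality.

Let $sp=d$, $\sigma=1$ and $L=\ln n$. If $\pi<p+2$, the inner sum in (A10) is $\lesssim\min\{2^{md},\nu_m^{-p}(1+|m-m^*|)\}$, and again the total is $\lesssim\nu_{m^*}^\pi$.

Now let $\pi\ge p+2$. Here $a_j^p=\sum_{\mathcal D_j}o_A^p$. A cube of level at least $J/2$ has $o_I\le\min_{j\le J/2}a_j\lesssim L^{-1/q}$. Any other cube has $\nu_I\sqrt{J+1}\lesssim n^{-1/4}\sqrt L$. Hence $\eta_A\lesssim L^{-1/q}$ for all $A$, and
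$$\sum_{A\in T}\eta_A^{\pi-2}\lesssim L^{-(\pi-p-2)/q}\sum_{j\le J}a_j^p\lesssim L^{(1-p/q)_+-(\pi-p-2)/q}.$$
The sampling term in (4) is $\lesssim n^{-1}L^{-(\pi-p)/q}$, which is no larger than the claimed bound.

*Test functions.* Let $A$ be a cube of level $a\le m$. Let $F$ be the multiple of $\sum\varphi_Q$, summed over the cubes $Q\subset A$ of level $m$, for which each $o_Q$ equals $h$. Using Taylor's formula for $l\ge m$ and the size of the support for $l<m$, we get, with $\gamma=\min(s,r-s)$,
$$2^{ls}\tau(F;2^{-l})_p\lesssim h2^{ms}|A|^{1/p}2^{-\gamma|l-m|}+h2^{-l(d/p-s)}1_{\{l\le a\}} . \tag{A11}$$
If $m=J$, or if $m\le J$ and $\nu_m\le h\lesssim\nu_m$, then $\Phi_\pi(F)\gtrsim|A|^{1/\pi}h$.

*Lower bounds in (i).* For $2^{-ms}\lesssim h\le1$ choose $|A|\asymp h^{-p}2^{-msp}$. By (A11), $F$ has bounded seminorm. The choices $m=J$ with $h=2^{-Js}$ or $h=1$ give the first summand of the rate.

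An experiment with $kn$ observations and variance $k\sigma^2$ can reproduce the given one by repeating each point $k$ times. It has the same $\nu_0$. For the second summand we may therefore take $J$ as large as we wish. The choices $h=\nu_m$, with $m=m^*$ or with $\nu_m\asymp1$, give all the rates except the logarithmic factor.

For $\pi=\pi^*$ and $q>p$, assume that $\nu_0$ is small, since otherwise this factor is bounded. There are $K\asymp\ln(e/\nu_0)$ even levels $m$ with $2^{-ms}\le\nu_m\le1$. For each take $h=\nu_m$ and $|A_m|\asymp K^{-p/q}\nu_m^{-p}2^{-msp}$. These volumes exceed $2^{-md}$ and decrease geometrically, so the $A_m$ can be chosen disjoint. By (A11), the sum of the $K$ functions has bounded seminorm. Its value of $\Phi_\pi^\pi$ is $\gtrsim K^{1-p/q}\nu_0^{2sp/d}$.

*Lower bounds in (ii).* We may assume that $n$ is large. For $\pi<p+2$ take $A=\Omega$, $m=m^*$ and $h=\nu_m$. For $\pi\ge p+2$ take $h=L^{-1/q}$ and the largest $m\le J$ with $\nu_m\le h$. Then $\nu_m\asymp h$ and $m\asymp L$. By (A11), both of the following choices have bounded seminorm.

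If $a=m$, all $m$ strict ancestors of $A$ belong to $T$ and have $\eta\gtrsim h$. This gives $\Phi_\pi^\pi\gtrsim n^{-1}Lh^{\pi-2}$.

If $2^{(m-a)d}\asymp h^{-p}$, then $\Phi_\pi^\pi\gtrsim n^{-1}h^{\pi-p-2}$.

The larger of these two quantities is the stated rate. $\square$

## APPENDIX B: FURTHER EXTENSIONS AND OPEN QUESTIONS

**B1.** *Computation.* The estimator $\hat f_\lambda$ is fast, but its guarantee covers only $\pi\le\lambda/\lambda_0$. The estimator $\tilde f$ covers all $\pi$, but we do not know an efficient algorithm for it. Our constants are not uniform in $\pi$.

**B2.** *Design and variance.* The lower bound holds for every deterministic design. The upper bounds require (2) and a known $\sigma$. The minimax risk for a given, strongly non-uniform design is not determined here.

**B3.** *Other moduli.* The restrictions $r\ge d$ and $p\ge1$ enter Theorem 5 only through Lemma 3. They could be removed from a particular application by verifying directly that the prior in the proof of Theorem 4 lies in the class considered.

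**B4.** *Density estimation.* There the local noise level depends on the unknown function. The analogue of (4) for densities not bounded away from zero remains to be found.
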